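# Equitability of Proof-of-Stake with Proposer-Dependent Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a proof-of-stake (PoS) system, block rewards compound, so a party's share of the stake can drift far from its initial value. Fanti et al. showed that among schedules fixed in advance that pay $R$ times the initial stake over $T$ blocks, geometric rewards minimize the normalized variance of the final share. That minimum is of order $\min\{1,L^2/T\}$, where $L=\log(1+R)$. We keep their model: a closed system of honest parties, in which one proposer per block is elected in proportion to stake and only the proposer is paid. We optimize over all reward rules, including those that depend on the outcome of the election. Let $M=\min\{L,T/L\}$. The smallest normalized mean squared deviation that can be guaranteed for every initial stake distribution is $\Theta\big(\frac LT\log(1+M)\big)$, and it equals $(1+o(1))\frac LT\log M$ as $M\to\infty$. The rules attaining these bounds ignore account identities and preserve every party's expected share. As a consequence, the reward that can be paid at a fixed small level of variance grows exponentially in $T$, whereas with fixed schedules it grows exponentially in $\sqrt T$.

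## 1 Introduction

A PoS blockchain elects the proposer of each block at random, in proportion to stake, and pays the proposer in new stake. Early luck therefore changes the odds of all later elections. Even if everyone follows the protocol, the final stake distribution can look very different from the initial one.

Fanti, Kogan, Oh, Ruan, Viswanath and Wang [6] measured this effect by *equitability*, the normalized variance of a party's final share. Suppose the initial stake is $1$ and a total reward $R$ must be paid over $T$ blocks. Their main theorem says that the best schedule $r(1),\dots,r(T)$ is *geometric*: it multiplies the total stake by the same factor at every block. With $L=\log(1+R)$, its normalized variance is about $L^2/T$ when this quantity is small. Proof-of-work (PoW), where rewards do not compound, achieves less than $1/T$.

The theorem concerns rewards that do not depend on the result of the election, and this restriction matters. For example, take $L=T^{2/3}$. Under every fixed schedule the normalized variance tends to its maximum value $1$, so one party ends up with almost all the stake. We give a rule that pays the same total, under the same elections, with normalized variance $(1+o(1))(\log T)/(3T^{1/3})$. No rule can guarantee an asymptotically smaller value for all initial distributions.

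We make four contributions, all in the closed, honest model of [6]. Write $M=\min\{L,T/L\}$.

1. We introduce the *top-up rule*, which sets the reward according to the ancestry of the winning token. For large $M$ it gives every party its fair expected share and normalized variance at most $\frac LT(\log M+4\log\log M)$.
2. We prove a lower bound with the same leading term, in the worst case over initial distributions. It applies to every rule, even a biased one that knows all identities and holdings. We also determine the optimum up to constant factors for all $T$ and $R$. For $1\ll L\le\sqrt T$, the unavoidable loss relative to PoW is thus a factor $(1+o(1))L\log L$, compared with order $L^2$ for fixed schedules.
3. For small $\varepsilon$ and $T\ge\varepsilon^{-3}$, the largest $L$ compatible with $\varepsilon$-equitability is asymptotic to $\varepsilon T/\log(1/\varepsilon)$. For fixed schedules it is about $\sqrt{\varepsilon T}$.
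4. Geometric rewards remain optimal among adaptive, randomized rules that fix each reward before the election. Without this restriction they are strictly suboptimal for every $R>0$ and $T\ge3$.

Section 2 sets up the model. Section 3 contains the main theorem, and Section 4 draws consequences for the choice of $R$. Section 5 discusses limitations. The longer proofs are in the appendices.

### 1.1 Related work

The closest work is [6], whose model and metric we adopt. Roşu and Saleh [12] and Tang [13] study the long-run behavior of shares under deterministic schedules, where the process is the time-dependent Pólya urn of Pemantle [11]. Wang et al. [15] add random perturbations to geometric rewards in order to trade equitability against incentives. We know of no earlier result that lowers the optimum of [6] while keeping its elections, its budget and its single payee, or that determines the best value over all such rules.

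A second line of work reduces variance by changing the system. Huang et al. [8] consider payments to all stakeholders, several proposers per epoch, and delayed activation of rewards. Naderi et al. [10] pay part of each reward to non-proposers. Tang and Yao [14] alter the election probabilities. Such changes can remove the problem entirely, since paying everyone pro rata gives variance zero, and our lower bound does not apply to them. We change only the amount paid to the proposer.

Several of our ingredients are known. Peercoin [9] has proposer-dependent rewards. Aletti et al. [1] steer a two-color urn by withholding reinforcement at thresholds. Electing the owner of a random token is the follow-the-satoshi procedure [3]. Grouping tokens by ancestry is the idea behind the Blackwell–MacQueen and Hoppe urns [4, 7], and Tang [13] applies the former to PoS. Both main proofs use the exponential-clock embedding of urns, due to Athreya and Karlin [2] and to Rubin (see [5]).

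## 2 Models and Notation

### 2.1 A PoS model with general reward rules

There are $m\ge2$ parties. After slot $n$, party $i$ holds stake $S_i(n)>0$. The total stake is $S(n)$, with $S(0)=1$, and the share of party $i$ is $v_i(n)=S_i(n)/S(n)$. In slot $n=1,\dots,T$, the proposer $W(n)$ equals $i$ with conditional probability $v_i(n-1)$. A reward $r(n)\ge0$ is then added to the proposer's stake.

A *reward rule* chooses $r(n)$ as a possibly randomized function of $v(0)$, $W(1),\dots,W(n)$ and $r(1),\dots,r(n-1)$. It must satisfy $\sum_{n=1}^T r(n)=R$ on every path. This covers rules with an internal random state, because drawing $r(n)$ from its conditional law given the listed variables produces the same stake process.

Logarithms are natural, and we write
$$L=\log(1+R),\qquad \tau=T/L,\qquad M=\min\{L,\tau\},\qquad \ell=\log M .$$

### 2.2 Modeling assumptions

As in the main theorem of [6], all parties are honest, rewards are staked immediately, and no stake is traded during the $T$ slots. Stake is infinitely divisible.

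We view each election as drawing a uniformly random token, whose owner becomes the proposer. This loses no generality. If an election outputs only $W(n)$, the rule can draw a uniform token from the holdings of $W(n)$.

### 2.3 Equitability

A general rule need not preserve expected shares, so we measure deviation from the initial share.

**Definition 1.** A rule is *$\varepsilon$-equitable* for $v(0)$ if every party $i$ satisfies
$$\varepsilon_i:=\frac{\mathbb E\big[(v_i(T)-v_i(0))^2\big]}{v_i(0)(1-v_i(0))}\le\varepsilon .$$
The *optimal equitability* is
$$\varepsilon^*(T,R)=\sup_{m,\,v(0)}\ \inf_{\text{rules}}\ \max_i\ \varepsilon_i .$$

When $\mathbb E\,v_i(T)=v_i(0)$, the quantity $\varepsilon_i$ is the normalized variance used in [6]. Since a rule can be padded with zero rewards, $\varepsilon^*$ is nonincreasing in $T$.

### 2.4 Block reward choices

A *schedule* is a rule whose rewards are deterministic. The geometric schedule has $S(n)=e^{nL/T}$. We use the following result of [6, Lemma 1 and Theorem 1]. Under any schedule, with $a_n=r(n)/S(n)$, every party has
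$$\varepsilon_i=1-\prod_{n=1}^T(1-a_n^2)\ \ge\ \varepsilon_g:=1-\big(1-(1-e^{-L/T})^2\big)^T, \tag{1}$$
and the geometric schedule attains equality. Note that $\varepsilon_g\le\min\{1,L^2/T\}$.

Our rules use the ancestry of tokens. Call the initial tokens *genesis tokens*. When a genesis token is drawn, the reward for that slot starts a new *lineage*. When a token of an existing lineage is drawn, the reward joins that lineage. Each lineage therefore has a single owner.

Number the lineages in order of creation, let $x_f(n)$ be the stake in lineage $f$, and put
$$H(n)=\sum_f \big(x_f(n)/S(n)\big)^2 .$$
The *label* of a token is its lineage number, or "genesis". A *lineage rule* is a rule that uses only the sequence of drawn labels and its own independent randomness. Every schedule is a lineage rule.

**Lemma 1.** *Under a lineage rule, the law of the final share $v_A(T)$ of any party or coalition $A$ depends on the initial distribution only through $v_A(0)$. Moreover,*
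$$\mathbb E\,v_A(T)=v_A(0),\qquad \operatorname{Var}(v_A(T))=v_A(0)(1-v_A(0))\,\mathbb E H(T).$$
(Proof in Appendix A.)

In particular, a party gains nothing by splitting its stake among several accounts.

## 3 Equitability under Honest Behavior

Our main result determines the optimal equitability over all reward rules, up to constant factors in general and to first order when $M$ is large.

**Theorem 1.** *There are absolute constants $C$ and $M_0$ such that the following hold for all integers $T\ge1$ and all $R>0$.*

*(a)* $\displaystyle\ \frac1C\,\frac LT\log(1+M)\ \le\ \varepsilon^*(T,R)\ \le\ C\,\frac LT\log(1+M).$

*(b) If $M\ge M_0$, then*
$$\frac LT\big(\log M-6\log\log M\big)\ \le\ \varepsilon^*(T,R)\ \le\ \frac LT\big(\log M+4\log\log M\big).$$

*The upper bounds are achieved, for all parties and all initial distributions at once, by a lineage rule that depends only on $T$ and $R$.*

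The intuition is as follows. By Lemma 1, we want to finish with as many equal lineages as possible, since $K$ of them give $H\approx1/K$. Suppose we raise each drawn lineage to a common, growing level. While the total stake grows by a factor $e$, each lineage is drawn about $\mu=\tau/K$ times. A lineage that is not drawn gets diluted, and with probability about $e^{-\mu}$ it is never drawn again.

There are two remedies. With $\mu\approx\log L$, most lineages survive all $L$ factors of $e$. With $\mu\approx\log K$, stragglers are rare enough that we can stop and wait for each one. The cheaper remedy gives $1/K\approx(\log M)/\tau$.

### 3.1 The top-up rule

For large $M$, set
$$\mu=\ell+3\log\ell,\qquad K=\Big\lfloor\frac{\tau}{\mu+6}\Big\rfloor,\qquad c^*=\frac{e^L}{(1-2/\mu)K}.$$

1. **Seeding.** Pay $1/K$ when a genesis token is drawn, and $0$ otherwise, until there are $K$ lineages. Then set the *level* to $c=1/K$.

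2. **Growth.** In each later slot $n$, define the *ceiling*
$$\bar c=\begin{cases}c^*&\text{if }L\le\tau,\\ \min\{c^*,\ \mu\min_{f\le K}x_f(n-1)\}&\text{if }L>\tau.\end{cases}$$
Draw an independent $Z\sim\mathrm{Exp}(1)$ and update the level by
$$\frac1c\ \leftarrow\ \max\Big\{\frac1c-\frac{Z}{\mu S(n-1)},\ \frac1{\bar c}\Big\}. \tag{2}$$
If the drawn token belongs to lineage $f$, pay $c-x_f(n-1)$. If it is a genesis token, pay $0$.

3. **Budget.** Truncate every payment to the unspent budget. In slot $T$, pay all that remains.

The ceiling and the level never decrease, and $x_f\le c\le\bar c$ before slot $T$. So rewards are nonnegative, and this is a lineage rule.

**Theorem 2.** *For all sufficiently large $M$, the top-up rule satisfies $\mathbb E H(T)\le(\ell+4\log\ell)/\tau$.* (Proof in Appendix B.)

The variables $Z$ are only a convenience. By averaging, some fixed sequence of values does at least as well.

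### 3.2 A lower bound on concentration

Let $Q=\sum_i v_i(T)^2$ be the Herfindahl index of the final stake distribution. No rule can keep it small, whatever the initial distribution.

**Theorem 3.** *For all sufficiently large $M$, every initial distribution and every reward rule satisfy*
$$\mathbb P\Big(Q\ge\frac{\ell-5\log\ell-7}{\tau}\Big)\ \ge\ 1-\frac2\ell .$$
(Proof in Appendix C.)

The proof rests on one fact about the exponential-clock embedding: a rule cannot move the next election time of a party until that party is elected.

### 3.3 Proof of Theorem 1

For $m$ parties with equal initial stakes, $\sum_i(v_i(T)-1/m)^2=Q-1/m$. Hence
$$\max_i\varepsilon_i\ \ge\ \frac{\mathbb E Q-1/m}{1-1/m}. \tag{3}$$
Letting $m\to\infty$, any lower bound on $\mathbb EQ$ that holds for all $m$ and all rules is a lower bound on $\varepsilon^*$.

For large $M$, Theorem 3 gives
$$\mathbb EQ\ge(\ell-5\log\ell-9)/\tau\ge(\ell-6\log\ell)/\tau .$$
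Together with Theorem 2 and Lemma 1, this proves (b). Choose $M_0$ so large that also $6\log\ell\le\ell/2$ for all $M\ge M_0$. Then (a) follows for $M\ge M_0$.

Now let $M<M_0$. At most $T$ parties are ever paid, and their final shares sum to at least $1-e^{-L}$. By Cauchy–Schwarz, $Q\ge(1-e^{-L})^2/T$. Using the geometric schedule for the upper bound, we get
$$(1-e^{-L})^2/T\ \le\ \varepsilon^*\ \le\ \min\{1,L^2/T\}. \tag{4}$$

If $M=L$, both sides of (4) are within constant factors of $\frac LT\log(1+M)$, because all three are of order $L^2/T$.

If $M=\tau$, then $\frac LT\log(1+M)=\log(1+M)/M$ lies between two positive constants. It remains to bound $\varepsilon^*$ below by a constant.

- If $L<M_0$, then $1\le T\le L^2<M_0^2$, and (4) suffices.
- If $L\ge M_0$, put $T'=\lceil M_0L\rceil\ge T$. Part (b) applies to $(T',R)$ and gives $\varepsilon^*(T,R)\ge\varepsilon^*(T',R)\ge(\log M_0)/(2M_0+2)$. ∎

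### 3.4 Equitability of stake pools

The bound (3) uses many small parties. It extends to large parties and pools under any rule that is indifferent to how stake is split among accounts.

**Remark 1.** *Suppose a rule is defined for all initial distributions, and the law of every coalition's final share depends only on its initial share. If $M\ge M_0$, then every party with a rational initial share has $\varepsilon_i\ge(\ell-6\log\ell)/\tau$.*

*Proof.* Write the share as $j/m$, and consider $j$ out of $m$ equal parties. The $m$ final shares have mean $1/m$ and a common variance $s^2=(\mathbb EQ-1/m)/m$. All sums of two shares have the same variance, so all covariances are equal. Since the shares sum to one, the covariances equal $-s^2/(m-1)$.

The coalition therefore has variance $s^2j(m-j)/(m-1)$. After normalization, this is the right side of (3). Let $m\to\infty$ with $j/m$ fixed. ∎

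## 4 Parameter Selection

### 4.1 Large total reward

Let $L_{\max}(\varepsilon,T)$ be the supremum of the values $L$ for which $\varepsilon^*(T,e^L-1)\le\varepsilon$. For schedules, (1) shows that the corresponding quantity is asymptotic to $\sqrt{T\log(1/(1-\varepsilon))}$ as $T\to\infty$. For general rules it is linear in $T$.

**Corollary 1.** *As $\varepsilon\to0$, uniformly over $T\ge\varepsilon^{-3}$,*
$$L_{\max}(\varepsilon,T)=(1+o(1))\,\frac{\varepsilon T}{\log(1/\varepsilon)} .$$

*Proof.* Fix $\delta\in(0,1)$ and let $\tau_\pm=(1\pm\delta)\varepsilon^{-1}\log(1/\varepsilon)$. For small $\varepsilon$ we have $T\ge\tau_+^2$.

If $L=T/\tau_+$, then $M=\tau_+$. Theorem 1(b) gives $\varepsilon^*\le(1+o(1))\varepsilon/(1+\delta)<\varepsilon$.

If $L\ge T/\tau_-$, then $L\ge\tau_+\ge\tau_-+1$. Put $T'=\lceil\tau_-L\rceil\ge T$. Then $\min\{L,T'/L\}=T'/L\in[\tau_-,\tau_-+1]$, and so
$$\varepsilon^*(T,R)\ge\varepsilon^*(T',R)\ge(1-o(1))\varepsilon/(1-\delta)>\varepsilon. \qquad ∎$$

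### 4.2 Fixed total reward

Geometric rewards can be improved for small $R$ as well, and any improvement must use the result of the current election. Call a rule *blind* if, in every slot, $r(n)$ and $W(n)$ are conditionally independent given the past.

**Theorem 4.** *Let $R>0$.*

*(a) Under every blind rule, every party has $\varepsilon_i\ge\varepsilon_g$.*

*(b) For every $T\ge3$, some lineage rule has $\mathbb EH(T)<\varepsilon_g$. Moreover, for fixed $R$,*
$$\limsup_{T\to\infty}\ \varepsilon^*(T,R)/\varepsilon_g<1 .$$
(Proof in Appendix E.)

## 5 Discussion

**Size of the constants.** We have not optimized $M_0$, and the value implied by the proofs is very large. Theorem 1(b) describes the asymptotic limits of the model and does not supply settings for a deployed currency. When $R$ is small, (4) shows that geometric rewards are within a factor $1+O(R)$ of optimal.

**Trading and incentives.** Lineage rules are fair in expectation as seen from the start of the epoch. Under the top-up rule, however, shares are not martingales, because the reward for a drawn token depends on how far its lineage has fallen behind. Tokens with different labels would have different values if they could be traded during the epoch. Some blocks also earn nothing. We make no claim about strategic behavior.

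## 6 Conclusion

In the closed, honest PoS model, geometric rewards are optimal among rules that ignore the result of the current election. Over all rules, the best worst-case equitability is $\Theta\big(\frac LT\log(1+M)\big)$, with leading constant $1$ as $M\to\infty$.

Several questions remain open. We have not found the second-order term in Theorem 1(b), or the exact asymptotic constant for fixed $R$. It would also be useful to know how much of the gain survives under trading or a minimum reward per block.

## References

1. G. Aletti, A. Ghiglietti, A. M. Paganoni. Randomly reinforced urn designs with prespecified allocations. *J. Appl. Probab.* 50 (2013), 486–498.
2. K. B. Athreya, S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.* 39 (1968), 1801–1817.
3. I. Bentov, C. Lee, A. Mizrahi, M. Rosenfeld. Proof of activity: extending Bitcoin's proof of work via proof of stake. *ACM SIGMETRICS Perform. Eval. Rev.* 42(3) (2014).
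4. D. Blackwell, J. B. MacQueen. Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1 (1973), 353–355.
5. B. Davis. Reinforced random walk. *Probab. Theory Related Fields* 84 (1990), 203–229.
6. G. Fanti, L. Kogan, S. Oh, K. Ruan, P. Viswanath, G. Wang. Compounding of wealth in proof-of-stake cryptocurrencies. *Financial Cryptography and Data Security* (2019), 42–61. arXiv:1809.07468.
7. F. M. Hoppe. Pólya-like urns and the Ewens' sampling formula. *J. Math. Biol.* 20 (1984), 91–94.
8. Y. Huang, J. Tang, Q. Cong, A. Lim, J. Xu. Do the rich get richer? Fairness analysis for blockchain incentives. *SIGMOD* (2021), 790–803.
9. S. King, S. Nadal. PPCoin: peer-to-peer crypto-currency with proof-of-stake. White paper, 2012.
10. Z. Naderi, S. P. Shariatpanahi, B. Bahrak. A novel approach to alleviate wealth compounding in proof-of-stake cryptocurrencies. arXiv:2207.11714.
11. R. Pemantle. A time-dependent version of Pólya's urn. *J. Theoret. Probab.* 3 (1990), 627–637.
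12. I. Roşu, F. Saleh. Evolution of shares in a proof-of-stake cryptocurrency. *Management Science* 67 (2021), 661–672.
13. W. Tang. Stability of shares in the proof of stake protocol: concentration and phase transitions. arXiv:2206.02227.
14. W. Tang, D. D. Yao. Polynomial voting rules. arXiv:2206.10105.
15. Y. Wang, G. Yang, A. Bracciali, H. Leung, H. Tian, L. Ke, X. Yu. Incentive compatible and anti-compounding of wealth in proof-of-stake. *Information Sciences* 530 (2020), 85–94.

# Appendix

We use three standard Chernoff bounds. Let $X$ be a sum of independent indicators, and let $\Gamma_j$ be a sum of $j$ independent $\mathrm{Exp}(1)$ variables.

- If $\mathbb EX\le b$, then $\mathbb P(X\ge2b)\le e^{-b/3}$.
- If $\mathbb EX\ge2b$, then $\mathbb P(X\le b)\le e^{-b/4}$.
- For $x\ge0$, $\mathbb P(\Gamma_j\le j-x)\le e^{-x^2/(2j)}$.

In Appendices B–D, $M$ exceeds a sufficiently large absolute constant. We often use that $L\ge e^\ell$ and $\tau\ge e^\ell$.

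## A Proof of Lemma 1

In slot $n$, lineage $f$ is drawn with probability $x_f(n-1)/S(n-1)$, and a genesis token with probability $1/S(n-1)$. Neither these probabilities nor the rewards involve owners. When a genesis token is drawn, it belongs to $A$ with probability $v_A(0)$, independently of the past.

We can therefore generate all labels and rewards first, and assign owners afterwards. This gives
$$v_A(T)=\frac{v_A(0)+\sum_f x_f(T)\,\xi_f}{1+R},$$
where the $\xi_f$ are independent Bernoulli$(v_A(0))$ variables, independent of the $x_f(T)$.

Since $\sum_fx_f(T)=R$, the conditional mean given the $x_f(T)$ is $v_A(0)$. The conditional variance is $v_A(0)(1-v_A(0))H(T)$. Taking expectations proves the lemma. ∎

## B Proof of Theorem 2

Consider the *uncapped* process, which omits the budget step and runs forever. We will show that
$$\mathbb P\big(\text{the uncapped total stake reaches } e^L\text{ by slot }T\big)\ \ge\ 1-1/\tau. \tag{5}$$

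This suffices. The actual rule agrees with the uncapped one until the budget runs out. On the event in (5), every lineage thus ends with stake at most $c^*$, so $H(T)\le c^*R/e^{2L}\le c^*e^{-L}$. Since $H(T)\le1$ always,
$$\mathbb EH(T)\le\frac1{(1-2/\mu)K}+\frac1\tau=\frac{\mu+O(1)}{\tau}\le\frac{\ell+4\log\ell}{\tau}.$$

**Continuous time.** We realize the uncapped growth phase in continuous time $s\ge0$. The level starts at $1/K$. It obeys $dc/ds=c$ while $c<\bar c$, and is constant while $c=\bar c$, where $\bar c$ is computed from the current stakes. Lineage $f$ rings at rate $\mu x_f/c$, and its stake is then set to $c$. The genesis tokens together ring at rate $\mu/c$, with no effect. Each ring is one slot. The total rate $\mu S/c$ lies between $\mu/c^*$ and $2\mu K$, so the process is well defined.

Between rings, all rates are the stakes multiplied by a common factor. So the label that rings next is chosen in proportion to stake, independently of the ring time. The integrals $Z_1,Z_2,\dots$ of the total rate between successive rings are independent $\mathrm{Exp}(1)$ variables.

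While the level moves, $d(1/c)=-ds/c$. The integral of the total rate is then $\mu S$ times the decrease in $1/c$. Hence the level at the next ring is given by (2), and the process observed at its rings is exactly the uncapped growth phase.

**Waits.** A *wait* of a lineage starts at time $0$ or at one of its rings, and ends at its next ring. We construct the waits from independent $\mathrm{Exp}(1)$ variables $U_1,U_2,\dots$, assigned in the order in which the waits start. A wait ends when the integral of that lineage's rate reaches its variable.

During a wait, the lineage's stake $x$ equals the level at which the wait began. When the level has risen to $c$, the integrated rate is at least
$$\int_x^c\frac{\mu x}{y}\,\frac{dy}{y}=\mu\Big(1-\frac xc\Big).$$
So the integrated rate is at least $\mu-1$ whenever $c\ge\mu x$.

Say that the process is *paused* when $c=\bar c<c^*$. Let $J=T-4K$, and let $\sigma$ be the time of the $J$-th ring. At most $K+J\le T$ waits start by time $\sigma$. There are two cases.

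- If $L\le\tau$, there are no pauses. At any time up to $\sigma$, the number of lineages with $x_f<c/\mu$ is at most
$$B=\#\{j\le T:U_j\ge\mu-1\}.$$
- If $L>\tau$, no lineage ever has $x_f<c/\mu$. During a pause, some lineage has $x_f=c/\mu$. Its rate is $1$, and its integrated rate is already at least $\mu-1$. The total pause time up to $\sigma$ is therefore at most
$$P=\sum_{j\le T}(U_j-\mu+1)^+ .$$

**Four likely events.** Let $s^*$ be the first time at which $c=c^*$.

(i) *Seeding ends within $4K$ slots.* During seeding $S\le2$, so each slot draws a genesis token with probability at least $1/2$. The failure probability is at most $e^{-K/4}$.

(ii) *$Z_1+\dots+Z_J>T(\mu+4)/(\mu+6)$.* Since $4K\le T/(\mu+6)$, the failure probability is at most $\exp(-T/(2(\mu+6)^2))$.

(iii) *Up to time $\sigma$, the total pause time is at most $L/\mu$, and at most $K/\mu$ lineages at a time have $x_f<c/\mu$.*

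If $L\le\tau$, then $\mathbb EB=Te^{1-\mu}=e\tau/\ell^3\le K/(2\mu)$. The failure probability is at most $e^{-K/(6\mu)}$.

If $L>\tau$, then $Te^{1-\mu}=eL/\ell^3\le L/(4\mu)$. Hence $\mathbb Ee^{P/2}=(1+e^{1-\mu})^T\le e^{L/(4\mu)}$. By Markov's inequality, the failure probability is at most $e^{-L/(4\mu)}\le e^{-\tau/(4\mu)}$.

(iv) *If $s^*<\infty$, then among the lineages with $x_f\ge c^*/\mu$ at time $s^*$, at most $K/\mu$ fail to ring in $(s^*,s^*+\log(2\mu)]$.* Given the history at the stopping time $s^*$, the delays until their next rings are independent exponentials with rates at least $1$. Each lineage fails with probability at most $1/(2\mu)$. So the event fails with probability at most $e^{-K/(6\mu)}$.

Since $K\sim\tau/\ell$, $\mu\sim\ell$ and $\ell\le\log\tau$, the four failure probabilities sum to at most $4e^{-\tau/(7\ell^2)}\le1/\tau$.

**The budget is spent in time.** Assume (i)–(iv), and put $\bar s=L(1+2/\mu)$. We bound the integral of the total rate over $[0,\min\{\sigma,\bar s\}]$.

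The lineages contribute at most $\mu K\bar s=KL(\mu+2)$. The genesis tokens contribute at most

- $\int_{1/K}^\infty\mu y^{-2}\,dy=\mu K$ while the level moves,
- $\mu K\cdot L/\mu=KL$ during pauses, and
- $\bar s\mu/c^*\le\mu K$ after $s^*$.

As $2\mu\le L$, the total is at most $KL(\mu+4)\le T(\mu+4)/(\mu+6)$. By (ii), the integral over $[0,\sigma]$ is larger than this. Hence $\sigma>\bar s$.

The level needs moving time $\log(Kc^*)\le L+1$ to reach $c^*$. By (iii),
$$s^*\le L+1+L/\mu\le\bar s-\log(2\mu).$$
By (iii) and (iv), at least $(1-2/\mu)K$ lineages have stake $c^*$ at time $\bar s$. The total stake is then at least $e^L$. By (i) and $\sigma>\bar s$, at most $4K+J=T$ slots have been used. This proves (5). ∎

## C Proof of Theorem 3

Set
$$\nu=\ell-5\log\ell,\qquad\lambda=\Big(1+\frac3\ell\Big)\tau,\qquad\kappa=\frac\lambda\nu,\qquad k=\Big\lceil\Big(1+\frac1\ell\Big)\kappa\Big\rceil,\qquad d=\frac{\kappa e^{-\nu}}{48\ell^2}.$$
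Since $e^\nu=M/\ell^5$, these satisfy
$$\kappa\ge\frac\tau\ell\ge\frac{e^\ell}{\ell},\qquad d\ge\frac{\ell^2}{48},\qquad\frac{4\lambda}{d}\le\frac{192L}{\ell^2}. \tag{6}$$

Let $\mathcal E$ be the event $\{kQ\le(1-1/\ell)^2\}$. As $k\le(1+2/\ell)\kappa$, outside $\mathcal E$ we have $Q\ge(1-7/\ell)\nu/\tau\ge(\nu-7)/\tau$. It is therefore enough to prove $\mathbb P(\mathcal E)\le2/\ell$. If $m<k$, then $Q\ge1/m$ and $\mathcal E$ is empty. So assume $m\ge k$.

**Alarms.** At time $t_0=0$, each party $i$ sets an alarm with an independent exponential delay of rate $S_i(0)$. The party whose alarm produces the $n$-th ring, at time $t_n$, is $W(n)$. It is paid according to the rule and sets a fresh alarm, with rate equal to its new stake. All other alarms are unchanged. The rule does not see the alarms. After $t_T$, the pending alarms still ring, but nobody is paid.

Let $\mathcal G_n$ be generated by the first $n$ ring times, proposers and rewards. By memorylessness and induction, given $\mathcal G_n$ the remaining delays are independent exponentials with rates $S_i(n)$. So this construction has the law of the model.

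For $0\le n\le T$, let $Y_{n,i}$ be $S(n)$ times the remaining delay of party $i$ just after $t_n$. Given $\mathcal G_n$, the $Y_{n,i}$ are independent exponentials with rates $v_i(n)$. Let $X_{n,j}$ be the $j$-th smallest of them, and put
$$Z_n=X_{n,1},\qquad G_n=X_{n,k}-X_{n,1},\qquad N_n(y)=\#\{i:Y_{n,i}\le y\}.$$
For $n<T$, the variables $Z_n=S(n)(t_{n+1}-t_n)$ are independent $\mathrm{Exp}(1)$.

Let $D(s,u)$ be the number of distinct parties that ring in $(s,u]$. An alarm is never changed before it rings, so on every path
$$D\big(t_n,\ t_n+y/S(n)\big)=N_n(y)\qquad\text{for all }y\ge0. \tag{7}$$

We also use the usual description of the spacings $X_{n,j}-X_{n,j-1}$, with $X_{n,0}=0$. Given $\mathcal G_n$ and the order of the $Y_{n,i}$, they are independent exponentials. The rate of the $j$-th spacing is the total share of the parties not among the first $j-1$. This has two consequences.

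First, all these rates are at most $1$, and the first equals $1$. So $G_n$ is independent of $Z_n$ and stochastically dominates $\Gamma_{k-1}$. In particular,
$$\mathbb E\big[(Z_n/G_n)^2\big]\le\frac{2}{(k-2)(k-3)}\le\frac4{k^2}. \tag{8}$$

Second, on the $\mathcal G_T$-measurable event $\mathcal E$, any set of at most $k$ parties has final share at most $\sqrt{kQ}\le1-1/\ell$. The first $k$ rates for $n=T$ are then at least $1/\ell$, so $\mathbb E[X_{T,k}\mid\mathcal G_T]\le k\ell$. By Markov's inequality,
$$\mathbb P\big(\mathcal E\cap\{X_{T,k}>k\ell^2\}\big)\le1/\ell. \tag{9}$$

**Regular indices.** Call $n\in\{0,\dots,T-1\}$ *regular* if both of the following hold:

- (R1) $Z_n\le\kappa$, $G_n\ge k/2$ and $N_n(2\lambda)\le4\lambda$.
- (R2) Either $N_n(2\lambda)<k$, or $N_n(2\lambda)\ge N_n(\lambda+\kappa)+d$.

**Lemma 2.** *Each index is irregular with probability at most $p:=4e^{-\ell^2/192}$.* (Proof in Appendix D.)

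**A backward sequence of horizons.** On each path we define times $u_T\le u_{T-1}\le\dots\le u_0$. They depend on the future, and we use them only in pathwise inequalities.

Start with $u_T=t_T+X_{T,k}/S(T)$, so that $D(t_T,u_T)=k$. Given $u_{n+1}$, let
$$w_n=S(n)(u_{n+1}-t_{n+1}).$$
By (7),
$$N_n(w_n+Z_n)=D(t_n,u_{n+1})\ge D(t_{n+1},u_{n+1})\ge k, \tag{10}$$
and hence $w_n\ge G_n$.

If $n$ is regular and $w_n<\lambda$, call $n$ an *extension* and set $u_n=t_n+2\lambda/S(n)$. Otherwise set $u_n=u_{n+1}$.

At an extension, $w_n+Z_n\le\lambda+\kappa\le2\lambda$, so indeed $u_n\ge u_{n+1}$. By (10), the first alternative in (R2) fails. Therefore
$$D(t_{n+1},u_{n+1})+d\ \le\ N_n(2\lambda)=D(t_n,u_n)\ \le\ 4\lambda .$$
The intervals $(t_n,u_n]$ grow as $n$ decreases, so $D(t_n,u_n)$ never falls as $n$ decreases. It rises by at least $d$ at each extension and is at most $4\lambda$ there. By (6), the number of extensions is at most $4\lambda/d\le192L/\ell^2$.

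Let $h_n=u_n-t_n$. We bound $\log(h_n/h_{n+1})$ in three cases.

- At an extension, it equals $\log(2\lambda/w_n)\le\log(4\lambda/k)\le\log(4\ell)$.
- At any other regular index, it equals $\log(1+Z_n/w_n)\le Z_n/\lambda$.
- At an irregular index, it equals $\log(1+Z_n/w_n)\le Z_n/G_n$.

Let $I$ be the sum of $Z_n/G_n$ over the irregular indices. Summing over $n$ gives, on every path,
$$\log\frac{h_0}{h_T}\ \le\ \frac1\lambda\sum_{n=0}^{T-1}Z_n+\frac{192L\log(4\ell)}{\ell^2}+I. \tag{11}$$

**Conclusion.** By Cauchy–Schwarz, (8), Lemma 2 and (6), we have $\mathbb EI\le2T\sqrt p/k\le2L\ell\sqrt p$. We discard four events:

- $I>L/\ell^2$, which has probability at most $2\ell^3\sqrt p$ by Markov's inequality;
- $\sum_{n<T} Z_n>(1+1/\ell)T$, which has probability at most $\ell^2/T$ by Chebyshev's inequality;
- index $0$ is irregular, which has probability at most $p$;
- the event in (9), which has probability at most $1/\ell$.

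Since $T\ge e^{2\ell}$, their total probability is at most $2/\ell$.

Suppose a path lies in $\mathcal E$ and in none of these events. Then $h_0\ge w_0\ge G_0\ge k/2$, and $h_T=X_{T,k}e^{-L}\le k\ell^2e^{-L}$. Also $(1+1/\ell)T/\lambda=L-2L/(\ell+3)$. So (11) gives
$$L-\log(2\ell^2)\ \le\ L-\frac{2L}{\ell+3}+\frac{L\,(1+192\log(4\ell))}{\ell^2}.$$
Since $L\ge e^\ell$, this is false for large $\ell$. Hence $\mathbb P(\mathcal E)\le2/\ell$. ∎

## D Proof of Lemma 2

Condition on $\mathcal G_n$ and write $v_i=v_i(n)$. The count $N_n(2\lambda)$ is a sum of independent indicators with mean at most $2\lambda$, and $G_n$ dominates $\Gamma_{k-1}$. So the three conditions in (R1) fail with probabilities at most $e^{-\kappa}$, $e^{-k/9}$ and $e^{-2\lambda/3}$.

For (R2), call party $i$ *light* if $v_i\le1/\kappa$. Fewer than $\kappa$ parties are not light. Let $\beta$ be the total share of the light parties.

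*Case $\beta\le1/(4\ell^2)$.* If $N_n(2\lambda)\ge k$, then at least $\kappa/\ell$ light parties have $Y_{n,i}\le2\lambda$. The expected number of such parties is at most $2\lambda\beta\le\kappa/(2\ell)$. So the first alternative of (R2) fails with probability at most $e^{-\kappa/(6\ell)}$.

*Case $\beta>1/(4\ell^2)$.* Since $\lambda=\nu\kappa\ge2\kappa$, each light party satisfies
$$\mathbb P(\lambda+\kappa<Y_{n,i}\le2\lambda)\ \ge\ e^{-(\lambda+\kappa)v_i}\big(1-e^{-\kappa v_i}\big)\ \ge\ e^{-\nu-1}\,\frac{\kappa v_i}{2}\ \ge\ \frac{e^{-\nu}\kappa v_i}{6}.$$
Thus $N_n(2\lambda)-N_n(\lambda+\kappa)$ is a sum of independent indicators with mean at least $e^{-\nu}\kappa\beta/6\ge2d$. The second alternative of (R2) fails with probability at most $e^{-d/4}$.

By (6), each of these bounds is at most $e^{-\ell^2/192}$. A union bound over the three conditions in (R1) and the condition (R2) completes the proof. ∎

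## E Proof of Theorem 4

**(a)** Under a blind rule we may reveal $r(n)$, and hence $a_n=r(n)/S(n)$, before $W(n)$. Fix a party and write $v_n$ for its share. Then
$$v_n=(1-a_n)v_{n-1}+a_n\xi_n,$$
where $\xi_n$ is Bernoulli$(v_{n-1})$ given the past and $a_n$. So $v_n$ is a martingale, and
$$\mathbb E[v_n(1-v_n)\mid\text{past},a_n]=(1-a_n^2)\,v_{n-1}(1-v_{n-1}).$$

Hence $v_n(1-v_n)/\prod_{j\le n}(1-a_j^2)$ is a martingale. It is bounded, because $a_j\le R/(1+R)$. Applying (1) to the realized reward sequence gives $\prod_{j\le T}(1-a_j^2)\le1-\varepsilon_g$ on every path. Therefore
$$\mathbb E[v_T(1-v_T)]\le(1-\varepsilon_g)\,v_0(1-v_0).$$
Since $\mathbb Ev_T=v_0$, this says that $\operatorname{Var}(v_T)\ge\varepsilon_g\,v_0(1-v_0)$.

**(b)** Let $\theta=L/T$, $a(\gamma)=1-e^{-(1+\gamma)\theta}$ and $a=a(0)$. Fix $\gamma\in(-1,1)$, and pair the slots $(n+1,n+2)$ for each odd $n\le T-2$.

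If slot $n+1$ draws a genesis token, choose the rewards so that the total stake is multiplied by $e^{(1+\gamma)\theta}$ in slot $n+1$ and by $e^{(1-\gamma)\theta}$ in slot $n+2$. In all other cases, including unpaired slots, multiply it by $e^\theta$. This is a lineage rule with $S(n)=e^{n\theta}$ for odd $n$ and for $n=T$. For $\gamma=0$ it is the geometric schedule.

If a slot pays a fraction $b$ of the new total, then $H$ becomes
$$H'=(1-b)^2H+2b(1-b)y+b^2,$$
where $y$ is the previous share of the drawn lineage, and $y=0$ for a genesis token. Given the past, $\mathbb Ey=H$. So when $b$ is fixed before the draw, $\mathbb E[1-H']=(1-b^2)(1-H)$.

Consequently, given the past with $H(n)=H$ and a genesis draw in slot $n+1$, the expectation of $1-H(n+2)$ is
$$\psi(\gamma,H)=\big(1-a(\gamma)^2\big)\big(1-a(-\gamma)^2\big)\Big(1-H\,\frac{1-a(\gamma)}{1+a(\gamma)}\Big).$$
This is affine in $H$, and a genesis draw has probability $e^{-n\theta}$. After any other draw, the pair of slots follows the geometric schedule. So $q_n=\mathbb EH(n)$ satisfies $q_1=a^2$ and, for odd $n\le T-2$,
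$$1-q_{n+2}=(1-a^2)^2(1-q_n)+e^{-n\theta}\big(\psi(\gamma,q_n)-\psi(0,q_n)\big). \tag{12}$$
If $T$ is even, then also $1-q_T=(1-a^2)(1-q_{T-1})$.

The product of the first two factors of $\psi$ is even in $\gamma$. The third factor has a positive $\gamma$-derivative when $H>0$. Thus $\partial_\gamma\psi(0,q_n)>0$. Differentiating (12) at $\gamma=0$ gives
$$\partial_\gamma q_{n+2}=(1-a^2)^2\,\partial_\gamma q_n-e^{-n\theta}\,\partial_\gamma\psi(0,q_n).$$
For $T\ge3$ there is at least one pair, so $\partial_\gamma q_T<0$ at $\gamma=0$. A small $\gamma>0$ therefore gives $q_T<\varepsilon_g$.

Finally, fix $R$ and $\gamma$, and let $T\to\infty$. Taylor expansion gives
$$\psi(\gamma,H)-\psi(0,H)=2\gamma\theta H-2\gamma^2\theta^2+O(\theta^3+\theta^2H).$$
With $\phi_n=q_n/\theta$, we have $\phi_1\le\theta$, and (12) becomes
$$\phi_{n+2}=\phi_n+2\theta\big(1-\gamma e^{-n\theta}(\phi_n-\gamma)\big)+O\big(\theta^2(1+\phi_n)\big).$$
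This is an Euler scheme on $[0,L]$ for the linear equation
$$\phi'(s)=1-\gamma e^{-s}\big(\phi(s)-\gamma\big),\qquad\phi(0)=0 .$$
By the discrete Grönwall inequality, $Tq_T=L\phi_T\to L\phi(L)$.

At $\gamma=0$ we have $\phi(s)=s$ and $\partial_\gamma\phi(L)=-\int_0^Lse^{-s}\,ds<0$. So some $\gamma>0$, depending only on $R$, gives $\phi(L)<L$. Since $\varepsilon^*\le q_T$ by Lemma 1 and $T\varepsilon_g\to L^2$, we conclude that
$$\limsup_{T\to\infty}\ \varepsilon^*/\varepsilon_g\le\phi(L)/L<1. \qquad ∎$$
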